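# Quantize or Not under an Energy Budget: Exact Error Exponents of Distributed Detection in Three Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract**—Conditionally i.i.d. sensors report on a binary hypothesis over orthogonal Gaussian channels, without feedback. Their expected total energy is limited, while their number, rules and bandwidth are free. We determine the best exponent of the Bayes error per unit energy in three regimes. For equal priors and Gaussian, Laplace or logistic sensing noise, we find it exactly at every sensing signal-to-noise ratio (SNR). It is approached by sending the centered posterior probability at low amplitude, and the best $D$-level rule falls short by $\Theta(D^{-2})$. For arbitrary fixed priors and mutually absolutely continuous observation laws, the same scheme is optimal once the sensors are sufficiently reliable. For fixed unequal priors and Gaussian sensing at vanishing SNR, the conclusion reverses: a one-bit on–off rule is asymptotically optimal among all rules, and it beats unquantized reporting by an explicit factor.

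**Index Terms**—Distributed detection, quantize or not quantize, Chernoff information, energy constraint, stochastic localization.

## I. Introduction

A parallel network of $N$ sensors is to decide between hypotheses $H_0$ and $H_1$, with priors $\pi_0,\pi_1>0$. Under $H_j$ the observations $X_1,\dots,X_N$ are i.i.d. with law $P_j$, where $P_0\ne P_1$ are mutually absolutely continuous. Sensor $k$ sends $Y_k=\gamma_k(X_k)\in\mathbb R^{n_k}$. The fusion center (FC) receives $Z_k=Y_k+W_k$, with independent noises $W_k\sim\mathcal N(0,\sigma_c^2I)$, and applies the likelihood ratio test. The only constraint is

$$\sum_{k=1}^N\mathbb E|Y_k|^2\le E_{\rm tot}. \tag{1}$$

Let $P_e^*(E_{\rm tot})$ be the infimum of the Bayes error over $N$, the numbers of channel uses $n_k$, and the rules $\gamma_k$. We take $\sigma_c=1$; for another noise level, divide every exponent per unit energy by $\sigma_c^2$.

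Cao and Viswanathan [1] compared three kinds of rules at equal power. Unquantized distributed detection (UDD) forwards the observation. Quantized-and-coded detection (CDD) sends a codeword. Quantized-but-uncoded detection (QDD) sends one of $D$ optimized real values. Their experiments show that the winner depends on the priors and on both noise levels, and they ask for the best $D$ and for the limits of these systems.

Under (1), such questions lead to an optimization formulated by Chamberland and Veeravalli [2]: maximize the Chernoff information per unit energy over all sensor rules. That work compares analog and binary sensors, and linear rules are optimized in [3]. Forwarding a posterior mean is the estimate-and-forward rule of Gomadam and Jafar [4], who proved that it maximizes a generalized SNR and noted that this does not imply optimality for the error probability. For a single relay the error-optimal rule is in fact different [5].

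To our knowledge, the supremum in [2] has not been evaluated for Gaussian observations at any SNR. The difficulty is the converse. A low-power expansion does not control rules that send rare, strong pulses, and we will see that such rules sometimes win.

Let $p(X)=\Pr(H_1\mid X)$, and define

$$r=\frac{\operatorname{Var}p(X)}{\pi_0\pi_1}\in(0,1),\qquad \delta=1-r=\frac{\mathbb E[p(1-p)]}{\pi_0\pi_1}.$$

Thus $\delta$ is the normalized minimum mean-square error in estimating the hypothesis at one sensor. Write $\kappa^*$ for the limit of $-E_{\rm tot}^{-1}\ln P_e^*(E_{\rm tot})$. We prove the following.

1. **Equal priors.** For an antipodal signal in Gaussian, Laplace or logistic noise, $\kappa^*=r/2$ at every SNR. No code or bandwidth expansion improves on the posterior rule, and $D$ levels lose $\Theta(D^{-2})$ (Theorem 1).
2. **Reliable sensors.** For any priors and observation laws, $\kappa^*=r/(8\pi_0\pi_1)$ whenever $\delta$ is below a threshold that depends only on the priors (Theorem 2).
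3. **Weak sensors.** For Gaussian sensing with fixed priors and SNR tending to zero, one-bit QDD attains $\kappa^*$ to within a factor $1+o(1)$. Its limiting gain over UDD exceeds one exactly when $\pi_0\ne\pi_1$ (Theorem 3).

Section II reduces the problem to one sensor and evaluates the basic systems. Section III proves the three theorems. Section IV compares the systems and lists what remains open, and Section V concludes.

*Notation:* $H\in\{0,1\}$ is the true hypothesis, $P=\pi_0P_0+\pi_1P_1$, and $m=2p-1$. Expectation under $H_j$ is $\mathbb E_j$, and $\mathbb E=\pi_0\mathbb E_0+\pi_1\mathbb E_1$. Relative entropy is $\mathrm{KL}$, the standard Gaussian law is $\phi$, and $Q(\cdot)$ is the Gaussian tail function. *Gaussian sensing* means $X\sim\mathcal N(-\mu,\sigma_s^2)$ under $H_0$ and $\mathcal N(\mu,\sigma_s^2)$ under $H_1$, with SNR $s=\mu^2/\sigma_s^2$. Privately randomized rules are covered by appending an independent seed to $X$, which leaves $p$ unchanged.

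## II. Energy-Limited Systems: UDD, QDD and the Posterior Rule

### A. Exponent per unit energy

For one rule $Y=\gamma(X)$, let $g_j$ be the density of $Z$ under $H_j$, and put

$$C_\alpha=-\ln\int g_1^\alpha g_0^{1-\alpha},\qquad C=\max_{0\le\alpha\le1}C_\alpha,\qquad E_\gamma=\mathbb E|Y|^2 .$$

The following reduction is essentially that of [2]. We include the standard change-of-measure proof because our rules are unrestricted.

***Lemma 1:*** Suppose that all sensors choose their rules from a given class, and let $\kappa$ be the supremum of $C/E_\gamma$ over its members with $0<E_\gamma<\infty$. Then the least Bayes error under (1) has exponent $\kappa$ per unit energy as $E_{\rm tot}\to\infty$.

*Proof:* For achievability, use $\lfloor E_{\rm tot}/E_\gamma\rfloor$ copies of a rule and the Chernoff bound.

For the converse assume $\kappa<\infty$, and take any network satisfying (1). The function $c(\alpha)=\sum_kC_\alpha(\gamma_k)$ is concave, vanishes at $0$ and $1$, and is at most $\kappa E_{\rm tot}$. Fix $\epsilon\in(0,1/2)$ and let $\alpha$ maximize $c$ on $[\epsilon,1-\epsilon]$. Let $f_j$ be the joint density of all reports under $H_j$, let $L=\ln(f_1/f_0)$, and let $R=e^{c(\alpha)}f_1^\alpha f_0^{1-\alpha}$. Then

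$$\ln(R/f_0)=c+\alpha L,\qquad \ln(R/f_1)=c-(1-\alpha)L,\qquad \mathbb E_RL=-c'(\alpha).$$

Both logarithms have $R$-mean at most $c/(1-\epsilon)$. This is immediate if $c'(\alpha)=0$. If $\alpha=\epsilon$, concavity gives $0\le-c'\le c/(1-\epsilon)$, and the other endpoint is symmetric.

There is a constant $A_\epsilon$ with $\ell^2e^{\alpha\ell}\le A_\epsilon(e^{\ell/2}-1)^2$ for all real $\ell$. Also $C_\alpha(\gamma_k)\le C_X$, the finite Chernoff information of $P_0$ and $P_1$. By independence,

$$\operatorname{Var}_RL\le 2A_\epsilon e^{C_X}\sum_kC_{1/2}(\gamma_k)=O(E_{\rm tot}),$$

uniformly over networks. Chebyshev's inequality gives a set of $R$-probability at least $1/2$ on which

$$\min(f_0,f_1)\ge R\exp\{-\kappa E_{\rm tot}/(1-\epsilon)-O(\sqrt{E_{\rm tot}})\}.$$

The Bayes error is $\int\min(\pi_0f_0,\pi_1f_1)$, and $\epsilon$ is arbitrary. $\square$

Hence $\kappa^*=\sup C/E_\gamma$ over all rules. Let $\kappa_D$ be the supremum over rules taking at most $D$ values, in any dimension. This class contains both CDD and QDD with $D$ levels.

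### B. UDD and low-amplitude rules

Under Gaussian sensing, UDD with a gain, $Y=aX/\sigma_s$, has $C=a^2s/(2+2a^2)$ and $E_\gamma=a^2(1+s)$. Its best exponent is therefore

$$\kappa_u=\frac{s}{2(1+s)}. \tag{2}$$

***Lemma 2:*** Let $\psi$ be real-valued with $0<\mathbb E\psi^2<\infty$. The rules $Y=a\psi(X)$ satisfy

$$\liminf_{a\to0}\frac C{E_\gamma}\ge\frac{(\mathbb E_1\psi-\mathbb E_0\psi)^2}{8\,\mathbb E\psi^2}.$$

*Proof:* Factor $g_1-g_0=(\sqrt{g_1}-\sqrt{g_0})(\sqrt{g_1}+\sqrt{g_0})$ and apply Cauchy–Schwarz:

$$(\mathbb E_1Z-\mathbb E_0Z)^2\le4(1-e^{-C_{1/2}})(\mathbb E_0Z^2+\mathbb E_1Z^2)\le(8+O(a^2))\,C.\qquad\square$$

We call $Y=a(p(X)-\pi_1)$, with $a\to0$, the *posterior rule*. Since $\mathbb E_1p-\mathbb E_0p=r$, it gives

$$\kappa^*\ge\kappa_p:=\frac r{8\pi_0\pi_1}. \tag{3}$$

Finally, let $q_D$ be the least mean-square error of a $D$-level quantizer of $m(X)$ under $P$. If $Y$ takes at most $D$ values, so does $\mathbb E[m\mid Y]$. Cauchy–Schwarz then gives

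$$\big|\mathbb E[(m-\mathbb Em)Y]\big|^2\le(\operatorname{Var}m-q_D)\,E_\gamma . \tag{4}$$

## III. Results on the Optimal Exponent

In Sections III-A to III-D we assume that $Y$ is bounded. This loses nothing in bounding $C/E_\gamma$. Under truncation of $Y$ the energies converge, and the densities $g_j$ converge in $L^1$, so each $C_\alpha$ converges. Put

$$\bar y_j=\mathbb E_jY,\qquad \Delta=\bar y_1-\bar y_0,\qquad v_j=\mathbb E_j|Y-\bar y_j|^2,$$

$$I_j=I(X;Z\mid H=j),\qquad J_j=v_j-2I_j .$$

The quantity $I_j$ measures what the report reveals about the sensing noise. We show that such information uses up energy, and that a useful report cannot avoid carrying it. The same conditional information is central to the CEO problem [6].

### A. The reporting stage

***Lemma 3:*** Suppose that some probability measure $P_c$ satisfies $\chi^2(P_c\|P_j)\le K$ for $j=0,1$. Then

$$C+\frac{C^2}{4K}\le U:=\frac{|\Delta|^2+J_0+J_1}{8}. \tag{5}$$

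Moreover, $0\le J_j\le\mathbb E_j\big|\mathbb E_j[Y\mid Z]-\bar y_j\big|^2$.

The proof drives two of Eldan's stochastic localization processes with one Brownian motion, a coupling studied in [7], [8]. Averaging drifts follows the method of [9], [10], and was suggested to us by the convexity theorem of [11].

*Proof: Step 1: coupling.* Realize $Z$ as $\xi_1$, where $\xi_t=tY+\tilde B_t$ and $\tilde B$ is an independent Brownian motion. Under $H_j$, the conditional mean of $Y$ given the path up to time $t$ is $b_j(t,\xi_t)$, where

$$b_j(t,z)=\frac{\mathbb E_j[Ye^{z\cdot Y-t|Y|^2/2}]}{\mathbb E_j[e^{z\cdot Y-t|Y|^2/2}]}.$$

This function is bounded and Lipschitz in $z$. Its Jacobian is a covariance matrix, hence positive semidefinite. We use two classical facts.

- Under $H_j$, the innovation $\xi_t-\int_0^tb_j(u,\xi_u)du$ is a Brownian motion, and $2I_j=\int_0^1\mathbb E_j|Y-b_j(t,\xi_t)|^2dt$ [12].
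- If $a$ is bounded and adapted to a Brownian motion $B$, the law $R$ of $B_1+\int_0^1a\,dt$ satisfies $\mathrm{KL}(R\|\phi)\le\frac12\|a\|^2$ [10]. Here $\langle a,a'\rangle=\mathbb E\int_0^1a\cdot a'\,dt$ and $\|a\|^2=\langle a,a\rangle$.

With a single Brownian motion $B$, solve

$$d\zeta_j=b_j(t,\zeta_j)\,dt+dB,\qquad\zeta_j(0)=0,\qquad j=0,1.$$

Each $\zeta_j$ generates the filtration of $B$ and has the law of $\xi$ under $H_j$. Thus $a_j(t)=b_j(t,\zeta_j(t))$ is a bounded martingale started at $\bar y_j$, and

$$2I_j=\mathbb E_j|Y|^2-\|a_j\|^2,\qquad J_j=\|a_j-\bar y_j\|^2. \tag{6}$$

The bounds on $J_j$ follow, because the variance of a martingale is nondecreasing.

By Itô's formula, $da_j=\Sigma_j\,dB$ with $\Sigma_j$ positive semidefinite. Therefore

$$\mathbb E[(a_0(t)-\bar y_0)\cdot(a_1(t)-\bar y_1)]=\mathbb E\int_0^t\operatorname{tr}(\Sigma_0\Sigma_1)\,du\ge0,$$

and hence

$$\|a_1-a_0\|^2\le8U. \tag{7}$$

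*Step 2: an output common to both hypotheses.* Fix $\alpha_1=\alpha$ and $\alpha_0=1-\alpha$. Set $a=\alpha_0a_0+\alpha_1a_1$, and let $Z'=B_1+\int_0^1a\,dt$, with law $R$.

Given $B$, draw $X'_j$ from the conditional law, under $H_j$, of $X$ given $Z=\zeta_j(1)$. Put $Y'_j=\gamma(X'_j)$. Then $X'_j\sim P_j$ and

$$I(X'_j;Z')\le I(X'_j;B)=I_j.$$

The conditional mean of $Y'_j$ given $B$ up to time $t$ is $a_j(t)$. Since $Z'=\zeta_j(1)+\int_0^1(a-a_j)dt$,

$$\mathbb E[Y'_j\cdot Z']=\mathbb E_j|Y|^2+\langle a_j,a-a_j\rangle .$$

For a law $\nu$ of $X$, write $\nu\mathsf W$ for the joint law of $(X,\gamma(X)+W)$. Its density with respect to $\nu\otimes\phi$ is $\exp(\gamma(x)\cdot z-|\gamma(x)|^2/2)$. If $T_j$ is the law of $(X'_j,Z')$, then by (6),

$$\begin{aligned}\mathrm{KL}(T_j\|P_j\mathsf W)&=I(X'_j;Z')+\mathrm{KL}(R\|\phi)-\mathbb E[Y'_j\cdot Z']+\tfrac12\mathbb E_j|Y|^2\\&\le\tfrac12\|a-a_j\|^2.\end{aligned}$$

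Together with (7), this gives

$$\sum_j\alpha_j\mathrm{KL}(T_j\|P_j\mathsf W)\le\tfrac12\alpha_0\alpha_1\|a_1-a_0\|^2\le U. \tag{8}$$

*Step 3: adding ambiguous observations.* For $\eta\in[0,1]$, let $T_j^\eta=(1-\eta)T_j+\eta P_c\mathsf W$. These two laws have the same output marginal $R^\eta$. Their input marginals are $\nu_j=(1-\eta)P_j+\eta P_c$. The chain rule, the bound $\mathrm{KL}\le\chi^2$, and joint convexity give

$$\begin{aligned}\mathrm{KL}(T_j^\eta\|P_j\mathsf W)&=\mathrm{KL}(\nu_j\|P_j)+\mathrm{KL}(T_j^\eta\|\nu_j\mathsf W)\\&\le K\eta^2+(1-\eta)\mathrm{KL}(T_j\|P_j\mathsf W).\end{aligned}$$

By Jensen's inequality, $C_\alpha\le\sum_j\alpha_j\mathrm{KL}(R^\eta\|g_j)$. Data processing and (8), for every $\alpha$, now yield

$$C\le K\eta^2+(1-\eta)U.$$

The choices $\eta=0$ and $\eta=1$ show that $C\le U$ and $C\le K$. Hence $U\ge C+\eta C-K\eta^2$, and the admissible choice $\eta=C/(2K)$ proves (5). $\square$

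### B. The sensing stage

In this subsection $\pi_0=\pi_1$, and $X$ is $\pm\mu$ plus centered Gaussian, Laplace or logistic noise. Then $m(X)$ is symmetric and $\mathbb Em^2=r$. Put $k=\delta/r$. Let $\beta$ have density proportional to $(1-x^2)^{k/2-1}$ on $(-1,1)$, so that $\mathbb E\beta^2=1/(k+1)=r$.

***Lemma 4:*** For every real $t$, $\ \mathbb Ee^{tm}\le\mathbb Ee^{t\beta}$.

*Proof:* We use the crossing argument of [13]. The variable $\operatorname{artanh}\beta$ has density proportional to $\cosh^{-k}u$. The variable $\Lambda=\operatorname{artanh}m$ is half the log-likelihood ratio. If $p_j$ is the density of $P_j$, then $dP=\cosh\Lambda\,\sqrt{p_0p_1}\,dx$.

- For Gaussian noise, $\Lambda$ has density proportional to $\cosh u\,e^{-u^2/(2s)}$. Its ratio to $\cosh^{-k}u$ has logarithmic derivative $u[(k+1)\tanh(u)/u-1/s]$. The bracket is decreasing, so the ratio is unimodal on $u>0$.
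- For Laplace noise of unit scale, $\Lambda$ is $X$ clipped to $[-\mu,\mu]$. It has density proportional to $\cosh u$ inside this interval, and atoms at the ends.
- For logistic noise of unit scale, $d\Lambda/dx$ is proportional to $\sqrt{p_0p_1}$. Hence $\Lambda$ has density proportional to $\cosh u$ on $(-\mu,\mu)$.

In each case, the law of $m^2$ minus the law of $\beta^2$ is nonnegative on some interval $[x_1,x_2]$ and nonpositive outside it. This signed measure annihilates affine functions.

Subtract from the convex function $\cosh(t\sqrt x)$ its chord through $x_1,x_2$, or its tangent if $x_1=x_2$. The difference is nonpositive on the interval and nonnegative outside. Integration gives $\mathbb E\cosh(tm)\le\mathbb E\cosh(t\beta)$, and both variables are symmetric. $\square$

***Lemma 5:*** For these three models with equal priors, every rule satisfies

$$I(X;Z\mid H)\ge\frac\delta r\,(1-e^{-C}). \tag{9}$$

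*Proof: Step 1: reduction to one variable.* Let $M=\mathbb E[m\mid Z]$ and $\Psi(t)=\ln\mathbb Ee^{t\beta}$, with Legendre transform $\Psi^*$. The Donsker–Varadhan inequality and Lemma 4 give $\mathrm{KL}(P_{X|Z}\|P)\ge\Psi^*(M)$. Also $I(H;Z)=\mathbb E\,d(M)$, where $d(x)=\int_0^x\operatorname{artanh}y\,dy$. Thus

$$I(X;Z\mid H)=I(X;Z)-I(H;Z)\ge\mathbb E[\Psi^*(M)-d(M)].$$

Since $\mathbb EM=0$, with $\theta=2\alpha-1$ we have

$$1-e^{-C_\alpha}=\mathbb E\big[1+\theta M-(1+M)^\alpha(1-M)^{1-\alpha}\big]\le\mathbb E\,\Gamma(M),$$

where

$$\Gamma(\tanh u)=\max_{|\theta|\le1}\Big\{1+\frac{\theta\sinh u-e^{\theta u}}{\cosh u}\Big\}.$$

The functions $\Psi^*-d$ and $\Gamma$ are even and vanish at zero. Write $x=\tanh u$ and $S(u)=\sinh u\cosh u$. It suffices to prove, for $u>0$, that

$$(\Psi^*-d)'(x)\ \ge\ w_0(u):=k\int_0^u\frac{S(y)}y\,dy\ \ge\ k\,\Gamma'(x). \tag{10}$$

*Step 2: the first inequality.* Define $t>0$ by $\Psi'(t)=x$. Integration by parts gives $t\,\mathbb E[(1-\beta^2)e^{t\beta}]=k\,\mathbb E[\beta e^{t\beta}]$. Consequently

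$$\Psi''(t)=1-x^2-\frac{kx}t,\qquad\frac{du}{dt}=1-\frac{kS}t>0.$$

The left side of (10) is $w(u)=t-u$, and so

$$w'(u)=\frac{kS}{u+w-kS},$$

with a positive denominator. Since $S(y)/y$ increases, $w_0\le kS$. Wherever $w<w_0$, it follows that $w'\ge kS/u=w_0'$. Both functions vanish at zero, so $w\ge w_0$.

*Step 3: the second inequality.* The maximum defining $\Gamma$ is attained at $e^{\theta u}=\sinh(u)/u$. In terms of the Langevin function $\lambda(u)=\coth u-1/u$,

$$\theta(u)=\frac1u\int_0^u\lambda(y)\,dy\in(0,1),\qquad\theta'=\frac{\lambda-\theta}u .$$

The envelope theorem gives

$$\Gamma'(x)=\theta\Big(1-\frac Su\Big)+\frac{\sinh^2u}u,$$

which tends to zero with $u$. Differentiate, using $1=S(\coth u-\tanh u)$ and $S'=S(\coth u+\tanh u)$:

$$\begin{aligned}\frac uS\,\frac d{du}\Gamma'(\tanh u)&=(\lambda-\theta)(\lambda-\tanh u)-\theta(\lambda+\tanh u)+2-\frac{\tanh u}u\\&=1+\lambda(\lambda-2\theta).\end{aligned}$$

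The function $\lambda$ is concave on $u>0$, since $\lambda''\le0$ is Lazarević's inequality $\cosh u\le(\sinh u/u)^3$. As $\lambda(0)=0$, its average $\theta$ is at least $\lambda/2$. The last display is therefore at most one, and integration completes (10). $\square$

### C. Equal priors

***Theorem 1:*** Let $\pi_0=\pi_1$, and let $X$ be $\pm\mu$ plus centered Gaussian, Laplace or logistic noise, at any SNR. Then every rule, with any number of channel uses, satisfies $C\le rE_\gamma/2$, and

$$\lim_{E_{\rm tot}\to\infty}-\frac{\ln P_e^*(E_{\rm tot})}{E_{\rm tot}}=\frac r2 .$$

For every $D\ge2$,

$$\frac r{1+r}\cdot\frac{q_D}2\ \le\ \kappa^*-\kappa_D\ \le\ \frac{q_D}2 . \tag{11}$$

For each fixed model, this gap is positive and of order $D^{-2}$.

*Proof:* Take $dP_c=(1-m^2)\,dP/\delta$. Since $dP_1=(1+m)dP$ and $dP_0=(1-m)dP$,

$$\chi^2(P_c\|P_j)=\frac{\mathbb E[(1-m^2)(1\mp m)]}{\delta^2}-1=\frac r\delta=:K .$$

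We have $\Delta=2\mathbb E[mY]$ and $E_\gamma\ge|\Delta|^2/4+(v_0+v_1)/2$. Lemma 3 therefore gives

$$C+\frac{C^2}{4K}\le\frac{E_\gamma+|\mathbb E[mY]|^2}4-\frac12I(X;Z\mid H).$$

Lemma 5 gives

$$\frac12I(X;Z\mid H)\ge\frac{1-e^{-C}}{2K}\ge\frac C{2K}-\frac{C^2}{4K}.$$

The quadratic terms cancel. As $1+1/(2K)=(1+r)/(2r)$, we obtain

$$C\le\frac r{2(1+r)}\Big(E_\gamma+|\mathbb E[mY]|^2\Big). \tag{12}$$

Cauchy–Schwarz gives $|\mathbb E[mY]|^2\le rE_\gamma$, so $C\le rE_\gamma/2$. The limit follows from (3) and Lemma 1.

Inserting (4) into (12) proves the left side of (11). For the right side, apply Lemma 2 with $\psi$ equal to the conditional mean of $m$ on the cells of an optimal quantizer. This gives $\kappa_D\ge\mathbb E\psi^2/2=(r-q_D)/2$.

Uniform quantization of $[-1,1]$ shows that $q_D\le D^{-2}$. On some interval of probability $c_1>0$, the variable $m$ has a density bounded by some $c_2$. At least half of that probability lies farther than $c_1/(4c_2D)$ from any $D$ given points. Hence $q_D=\Theta(D^{-2})$. $\square$

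### D. Arbitrary priors with reliable sensors

***Theorem 2:*** For each pair of priors there is $\delta_0>0$ with the following property. Every pair of mutually absolutely continuous observation laws with $\delta\le\delta_0$ has

$$\kappa^*=\frac r{8\pi_0\pi_1},$$

and has $\kappa_D<\kappa^*$ whenever $q_D>0$.

*Proof:* Centering $Y$ preserves $C$ and does not increase the energy, so assume $\mathbb EY=0$. By orthogonal projection, write

$$Y=b\,(p-\pi_1)+V,\qquad\mathbb EV=\mathbb E[pV]=0,$$

with $b$ a constant vector. Then $\mathbb E_jV=0$ and $\Delta=rb$. Put $\tau_j^2=\mathbb E_j|V|^2$, and let $\pi_{\min},\pi_{\max}$ be the smaller and larger prior. We have

$$\kappa_pE_\gamma\ge\frac18\Big(r^2|b|^2+\frac r{\pi_{\max}}(\tau_0^2+\tau_1^2)\Big). \tag{13}$$

Both $\mathbb E_0p=\pi_1\delta$ and $\mathbb E_1(1-p)=\pi_0\delta$ are at most $\delta$, so $\operatorname{Var}_jp\le\delta$. The Kearns–Saul inequality [14] states that a $[0,1]$-valued variable $A$ with mean $q\in(0,1/2)$ satisfies, for all real $t$,

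$$\ln\mathbb Ee^{t(A-q)}\le\frac{(1-2q)\,t^2}{4\ln((1-q)/q)} .$$

For $\delta<1/2$, define $\omega=[2\ln((1-\delta)/\delta)]^{-1/4}$. It follows that $\ln\mathbb E_je^{t(p-\mathbb E_jp)}\le\omega^4t^2/2$. Since $\omega\to0$ as $\delta\to0$, we can choose $\delta_0$ so that $\delta\le\delta_0$ implies

$$(1+\omega)^3<\frac r{\pi_{\max}},\qquad128\,\omega\le\pi_{\min}r^4 . \tag{14}$$

Let $h_j^2=\operatorname{Var}_j(\mathbb E_j[p\mid Z])$. Applying the Donsker–Varadhan inequality to each posterior law gives $h_j^2\le2\omega^4I_j\le\omega^4v_j$. Hence

$$h_j\le\min\big\{\sqrt\delta,\ \omega^2(|b|\sqrt\delta+\tau_j)\big\}.$$

Use the first bound if $\omega|b|>1$ and the second otherwise. In both cases $|b|h_j\le\omega\sqrt\delta\,|b|^2+\omega\tau_j$. The bound on $J_j$ in Lemma 3 then gives

$$\sqrt{J_j}\le|b|h_j+\tau_j\le\omega\sqrt\delta\,|b|^2+(1+\omega)\tau_j .$$

Since $(\omega x+y)^2\le(1+\omega)(\omega x^2+y^2)$ and $\omega\le1$,

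$$J_j\le2\omega\delta|b|^4+(1+\omega)^3\tau_j^2 .$$

Set $T=\frac18\big(r^2|b|^2+(1+\omega)^3(\tau_0^2+\tau_1^2)\big)$ and $K=1/(\pi_{\min}\delta)$. The probability measure $dP_c=p(1-p)\,dP/(\pi_0\pi_1\delta)$ has $dP_c/dP_j\le K$, so Lemma 3 applies. Using $|b|^2\le8T/r^2$ and (14),

$$C+\frac{C^2}{4K}\le T+\frac{\omega\delta|b|^4}2\le T+\frac{32\,\omega\delta\,T^2}{r^4}\le T+\frac{T^2}{4K}.$$

Thus $C\le T$. By (13) and (14), $C\le\kappa_pE_\gamma-c\,\mathbb E|V|^2$, where $c>0$ does not depend on the rule. With (3), this proves $\kappa^*=\kappa_p$. For a $D$-level rule, (4) gives $\mathbb E|V|^2\ge q_DE_\gamma/\operatorname{Var}m$, which proves the last claim. $\square$

### E. Weak sensors and one-bit QDD

Define

$$G=\sup_{0<\alpha<1,\ \ell\ne0}\ \frac{8\,(\alpha e^\ell+1-\alpha-e^{\alpha\ell})}{\ell^2\,(\pi_0+\pi_1e^\ell)}<\infty . \tag{15}$$

The rule in the next theorem combines censoring [15] with flash signaling [16].

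***Theorem 3:*** Fix the priors and consider Gaussian sensing. As $s\to0$,

$$\kappa^*\sim\kappa_2\sim\frac{Gs}2,\qquad\text{whereas}\qquad\kappa_u\sim\kappa_p\sim\frac s2 .$$

The first asymptotic value is attained by scalar threshold rules that send either zero or one fixed amplitude. Moreover, $G>1$ if and only if $\pi_0\ne\pi_1$.

*Proof:* Take $\sigma_s=1$, so that $\mu=\sqrt s$. Then $p(x)=h(2\mu x)$, where $h(\ell)=\pi_1e^\ell/(\pi_0+\pi_1e^\ell)$. Note that $h'(0)=\pi_0\pi_1$ and $|h''|\le1$. Hence $r\sim4\pi_0\pi_1s$, and (2) and (3) give $\kappa_u\sim\kappa_p\sim s/2$.

*Achievability.* Fix $\alpha$, $\ell>0$ and $\epsilon>0$, and put $t=\ell/(2\mu)$. Send $(1+2\epsilon)t$ if $X>t$, and zero otherwise. The transmission probabilities are $u_0=Q(t+\mu)$ and $u_1=Q(t-\mu)$, and $u_1/u_0\to e^\ell$. Under $H_j$, the event $\{Z>(1+\epsilon)t\}$ has probability

$$u_j(1-Q(\epsilon t))+(1-u_j)Q((1+\epsilon)t)\sim u_j .$$

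The function $\alpha g_1+(1-\alpha)g_0-g_1^\alpha g_0^{1-\alpha}$ is nonnegative and has integral $1-e^{-C_\alpha}\le C$. Restricting the integral to this event and using Hölder's inequality,

$$C\ge u_0\big(\alpha e^\ell+1-\alpha-e^{\alpha\ell}+o(1)\big).$$

The energy is

$$E_\gamma=u_0\big(\pi_0+\pi_1e^\ell+o(1)\big)\frac{(1+2\epsilon)^2\ell^2}{4s}.$$

For $\ell<0$, the same computation applies to the lower tail. Thus $\liminf 2\kappa_2/s\ge G$.

*Converse.* For $q\in(0,1)$, define the convex function

$$F_\alpha(q)=\frac{\alpha q}{\pi_1}+\frac{(1-\alpha)(1-q)}{\pi_0}-\Big(\frac q{\pi_1}\Big)^\alpha\Big(\frac{1-q}{\pi_0}\Big)^{1-\alpha}.$$

Then $1-e^{-C_\alpha}=\mathbb EF_\alpha(\mathbb E[p\mid Z])$, and $F_\alpha(h(\ell))\le G\ell^2/8$ by (15).

Let $\nu$ be a law on $\mathbb R$ at quadratic Wasserstein distance $w<\infty$ from $P$. We claim that, uniformly in $\nu$ and $\alpha$,

$$F_\alpha(\mathbb E_\nu p)\le\big(1+O(\sqrt\mu)\big)\frac{Gs\,w^2}2 . \tag{16}$$

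Assume $s<1$, so that $\mathbb EX^2\le2$. If $w\ge\mu^{-1/2}$, convexity gives

$$F_\alpha(\mathbb E_\nu p)\le\frac{Gs}2\,\mathbb E_\nu X^2\le\frac{Gs}2(w+\sqrt2)^2,$$

which implies (16). If $w<\mu^{-1/2}$, integrate

$$|p(x')-p(x)|\le2\mu|x'-x|\big(\pi_0\pi_1+2\mu(|x|+|x'-x|)\big)$$

over an optimal coupling of $x\sim P$ and $x'\sim\nu$. This gives

$$|\mathbb E_\nu p-\pi_1|\le2\mu w\big(\pi_0\pi_1+O(\sqrt\mu)\big).$$

As $\mu w\le\sqrt\mu$, it follows that $|h^{-1}(\mathbb E_\nu p)|\le2\mu w(1+O(\sqrt\mu))$. This again implies (16).

The density $f$ of $P$ satisfies $-(\ln f)''\ge1-s$. Talagrand's inequality for strongly log-concave laws [17] then states that $w^2\le2\,\mathrm{KL}(\nu\|P)/(1-s)$. Apply this and (16) to $\nu=P_{X|Z}$, and average:

$$1-e^{-C}\le(1+o(1))\,Gs\,I(X;Z)\le(1+o(1))\,\frac{Gs}2\,E_\gamma .$$

The last step is the Gaussian channel bound $I(X;Z)\le E_\gamma/2$, valid in every dimension. Data processing gives $C\le s/2$, so $C\le(1+o(1))(1-e^{-C})$ uniformly over rules. Hence $\limsup2\kappa^*/s\le G$.

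*The gain.* At $\alpha=1/2$, the ratio in (15) is $1+(\frac12-\pi_1)\ell+O(\ell^2)$. Thus $G>1$ when $\pi_1\ne1/2$. When $\pi_1=1/2$, Theorem 1 gives $\kappa^*=\kappa_p$, and so $G=1$. $\square$

## IV. Comparison and Discussion

### A. Gaussian sensing with equal priors

Restoring $\sigma_c$, the optimal exponent per unit energy is

$$\kappa^*=\frac1{2\sigma_c^2}\,\mathbb E\tanh^2\!\Big(\frac{\mu X}{\sigma_s^2}\Big).$$

UDD replaces the expectation by $s/(1+s)$. Lemma 2, applied to the sign of $X$, replaces it by $(1-2Q(\sqrt s))^2$. For $\mu=1$ these two expressions cross near $\sigma_s=0.85$, in agreement with the many-sensor boundary found numerically in [1].

Neither system is optimal on either side of this boundary. For two-level rules this follows from (11). For UDD it follows from (12), because $m$ is not linear in $X$.

### B. Gaussian sensing with unequal priors

Fix $\pi_0\ne\pi_1$. For large $s$, Theorem 2 makes the posterior rule exactly optimal and every fixed $D$ strictly suboptimal. For small $s$, Theorem 3 makes one-bit QDD strictly better than both UDD and the posterior rule, and asymptotically as good as any rule.

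The gain can be large. For $\pi_1=0.01$, the choice $\alpha=1/2$, $\ell=6$ in (15) gives $G>8$. The choice $\ell=\ln(1/\pi_1)$ shows that $G\to\infty$ as $\pi_1\to0$.

This gain comes from averaging the energy over the priors, as is done in [1]. Suppose instead that the budget must hold under each hypothesis separately. It then holds for the equal-prior average, and changing the priors alters the Bayes error only by a bounded factor. The rule $a\tanh(\mu X/\sigma_s^2)$ spends the same energy under both hypotheses. The formula of Section IV-A is therefore the optimal exponent for all priors under this stricter budget.

### C. Discussion and future work

For unequal priors and intermediate SNR, we have not determined $\kappa^*$. The threshold $\delta_0$ given by (14) is extremely conservative, and we do not know whether the posterior rule becomes optimal at a single critical SNR.

Theorem 1 uses the noise law only through symmetry and Lemma 4, apart from the order of $q_D$. It would be useful to characterize all observation laws for which $\kappa^*=\kappa_p$.

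Our achievability results let the number of sensors grow freely, and the on–off rule needs very many sensors when $s$ is small. The upper bounds on $C$ remain valid at a fixed energy per sensor, but they need not be tight there. Feedback and correlated noise are not covered.

## V. Conclusion

Under a total energy budget, we compared quantized and unquantized reporting against all possible sensor rules. For equal priors and Gaussian, Laplace or logistic sensing noise, the posterior rule attains the optimal exponent at every SNR, and $D$ levels lose $\Theta(D^{-2})$. The same rule is optimal for any priors when the sensors are sufficiently reliable. For unequal priors and Gaussian sensing at vanishing SNR, the one-bit QDD of [1] is asymptotically optimal, with the gain (15) over UDD.
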